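\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}

\newcommand{\coll}{\mathcal{X}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\dup}{\mu_{\mathrm{up}}}
\newcommand{\dlow}{\mu_{\mathrm{low}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cont}{\mathrm{set}}
\newcommand{\km}{\mathrm{km}}
\newcommand{\hgt}{\mathrm{ht}}

\title{Order Information and Density in Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In language generation in the limit, an adversary lists the strings of an unknown language $K$ from a countable collection, and an algorithm must eventually produce only unseen strings of $K$. Kleinberg and Wei showed that this requirement does not force mode collapse: the outputs can have positive lower density in $K$, and in fact lower density $1/2$. Their algorithms use the order in which the examples arrived. The original algorithm of Kleinberg and Mullainathan is \emph{order-blind}, meaning that it depends only on the set of examples, and so are many standard estimators.

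We show that for order-blind algorithms the conflict between validity and breadth is unavoidable. Suppose that a randomized order-blind algorithm hallucinates at asymptotic rate at most $\eta$ on the regular languages. Then every infinite regular language has an enumeration on which the expected lower density of the outputs is at most $2\eta$. For each fixed target, this is tight up to an absolute constant factor.

We then determine how much information about the order is needed. If an algorithm has boundedly many possible outputs per sample set, and its hallucination rate on the regular languages is zero, then its lower density is zero on some enumeration of $\{0,1\}^*$. If it may summarize the order in a number of states that tends to infinity, however slowly, then validity and lower density $1/2$ are achievable for every countable collection. For deterministic index-based algorithms with $s$ states, on countable collections closed under adding a string, we find the exact optimal guarantee on the limit superior of the upper densities of the hypotheses. Finally, for i.i.d.\ examples, a valid algorithm that sees only deduplicated data has density zero for some distribution on a regular language, whereas knowing which strings occurred exactly once suffices for density one on every countable collection.
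\end{abstract}

\section{Introduction}

A generative model should produce valid strings that it has not seen, and it should be able to produce many of them. Failures of the first kind are called \emph{hallucination}, and failures of the second kind are called \emph{mode collapse}. A basic theoretical question is whether a learner can avoid both.

Kleinberg and Mullainathan \cite{KM24}, building on Gold \cite{Gold67}, gave a model in which the question can be asked with almost no assumptions. An adversary picks a language $K$ from a countable collection $\coll=\{L_1,L_2,\dots\}$ and lists its strings as $w_1,w_2,\dots$. At time $t$ the algorithm has seen $S_t=\{w_1,\dots,w_t\}$, and it outputs a string $o_t$. It is \emph{valid} if $o_t\in K\setminus S_t$ for all large $t$. They showed that every countable collection has a valid algorithm. This \emph{KM algorithm} may retreat into thinner and thinner parts of $K$, and they asked whether such a loss of breadth is necessary.

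Kleinberg and Wei \cite{KW25a} made the question quantitative. They measured breadth by the density in $K$ of the set of all strings that the algorithm generates, and they gave a valid algorithm with lower density at least $1/8$ on every instance. They later reached $1/2$, which is optimal for deterministic algorithms \cite{KW25b}. By this measure, then, validity costs nothing. In this paper we identify a resource on which that conclusion depends, and we show that the conclusion is reversed without it.

\subsection{The role of order in the trade-off between breadth and validity}

The KM algorithm is a function of the set $S_t$. We call such an algorithm \emph{order-blind}. Many standard learning rules have this form. Suppose that we minimize an empirical loss with a fixed tie-breaking rule, or compute a Bayesian posterior under an i.i.d.\ likelihood, and then draw a fresh sample from the fitted model. The result does not depend on the order of the training data. For validity alone, the restriction is harmless: every collection that can be generated in the limit, countable or not, can be generated by an order-blind algorithm \cite{LHJG26}.

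The formal set-up of \cite{KW25a} also describes an algorithm as a function of $S_t$, but the algorithms constructed there use more. They compare the situation at time $t$ with the situation at time $t-1$, and they keep track of their own earlier outputs. Both depend on the order of the examples. An example from that paper shows why this helps.

\begin{example}\label{ex:tower}
Let the collection consist of the positive integers together with the languages $L_k=\{1,\dots,k\}\cup\{100,200,\dots\}$. Suppose that the sample consists of $1,\dots,k$ and many multiples of $100$. If $k$ has only just arrived, it is sensible to try $k+1$. This costs at most one error when the target is $L_k$, and it gains breadth when the target is larger. But the same sample also arises when $k$ came early and only multiples of $100$ followed. An algorithm that tries $k+1$ in all of those situations can be wrong forever. An order-blind algorithm must treat the two cases alike.
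\end{example}

\noindent\textbf{Question ($\ast$)}
\begin{quote}
\emph{Can an order-blind algorithm be valid and broad? If not, how much must it hallucinate in order to reach a given density?}
\end{quote}

Example \ref{ex:tower} suggests that rare errors might be enough, and in other settings a vanishing rate of hallucination does restore breadth \cite{GMDT26,SBC26}. Our main result is that here it does not. On the regular languages, the lower density that an order-blind algorithm can guarantee is at most twice its hallucination rate.

\subsection{Measuring the dependence on order}

Between ignoring the order and remembering all of it, there are algorithms that have the whole set $S_t$ together with a short summary of how it arrived.

\medskip
\noindent\textbf{Question ($\ast\ast$)}
\begin{quote}
\emph{How large must this summary be for an algorithm to be valid and broad?}
\end{quote}

The answer is a sharp threshold. For deterministic valid algorithms, the lower density that can be guaranteed on all countable collections is $0$ when the number of possible summaries is bounded. It is $1/2$ as soon as that number tends to infinity.

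When the examples are drawn independently at random, their order says nothing about the distribution that their counts do not. This raises a third question.

\medskip
\noindent\textbf{Question ($\ast\!\ast\!\ast$)}
\begin{quote}
\emph{Does the obstruction disappear for i.i.d.\ examples?}
\end{quote}

It persists, for valid algorithms on the regular languages, if the data are deduplicated. It disappears if the algorithm is told which strings have been seen exactly once. In both models, the useful information is a way to tell new evidence from old.

\subsection{Further Related Work}

Strong notions of breadth were shown to be unattainable in general by Kalavasis, Mehrotra and Velegkas \cite{KMV25}, who work with i.i.d.\ examples, and by Charikar and Pabbaraju \cite{CP25}. For lower density, Cai et al.\ \cite{CLSWZ26} give a simpler proof of the bound $1/2$, along with randomized and multi-order algorithms. Impossibility results are known for more demanding notions, such as density on all long windows \cite{KW26a,KW26b} and density with deadlines \cite{GMDT26}. Our impossibility results concern the original notion of density. Hallucination rates for unrestricted algorithms are studied in \cite{PWZ26a,SBC26}, and non-adversarial orders of presentation in \cite{PWZ26b}.

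The closest work is that of Kleinberg, Mehrotra, Saberi and Velegkas \cite{KMSV26} on bounded memory. Their algorithms see the latest example but forget most of the sample, and they bound the density of the sets that such algorithms output at individual steps. Our restriction is the complementary one: the sample is kept in full, and only information about its order is limited. Our positive results borrow an idea from their memoryless generator, namely to answer an example from the languages that contain it. Cells whose membership in the target is certified by one example also appear in \cite{KW26b}.

In inductive inference, order-blind learners are called \emph{set-driven} \cite{WC80,Fulk90}. Our lower bounds start from the locking sequences of Blum and Blum \cite{BB75}. Using strings seen once as a signal of novelty goes back to Good \cite{Good53}. Kalai and Vempala \cite{KV24} use the same statistic to show that calibrated models must hallucinate; their setting and argument are different from ours.

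\section{Overview of Results}

\subsection{Formal Definitions}

The ground set $U=\{u_1<u_2<\cdots\}$ has a fixed order, and a \emph{language} is an infinite subset of $U$. We write $X[n]$ for the first $n$ elements of a set $X\subseteq U$, and
\[
\dlow(X,K)=\liminf_{N\to\infty}\frac{|X\cap K[N]|}{N},\qquad
\dup(X,K)=\limsup_{N\to\infty}\frac{|X\cap K[N]|}{N}.
\]
All collections are countable. A collection $\coll$ is \emph{closed under additions} if $L\cup\{x\}\in\coll$ whenever $L\in\coll$ and $x\in U$. Our main example is the collection $\reg$ of infinite regular languages over $\{0,1\}$, with strings ordered by length and then lexicographically.

Except when we discuss i.i.d.\ examples, an enumeration lists each string of $K$ exactly once, so $|S_t|=t$. A deterministic algorithm is any function from finite sequences to $U$; as in \cite{KW25a}, computability is not required. A randomized algorithm is a measurable family $(\ma_\omega)$ of deterministic ones, indexed by a random seed $\omega$. The enumeration is fixed before the seed is drawn, so our lower bounds use only an oblivious adversary. The generated set is
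\[
O=\{o_t : t\ge1,\ o_t\in K\setminus S_t\}.
\]

\begin{dfn}[Validity and hallucination rate]
An algorithm is \emph{valid} on $\coll$ if, for every $K\in\coll$ and every enumeration of $K$, almost surely $o_t\in K\setminus S_t$ for all large $t$. It has \emph{hallucination rate at most $\eta$} on $\coll$ if, for every $K\in\coll$ and every enumeration of $K$,
\[
\limsup_{n\to\infty}\frac1n\sum_{t\le n}\Pr[o_t\notin K]\le\eta .
\]
\end{dfn}

A valid algorithm has hallucination rate $0$. An \emph{index-based} algorithm outputs a language $L_{i_t}\in\coll$ in place of a string, and it is valid if $L_{i_t}\subseteq K$ for all large $t$. For such an algorithm we write $d_t=\dup(L_{i_t},K)$. Algorithms are element-based (they output strings) unless we say otherwise.

\begin{dfn}[Dependence on order]
Let $s$ be a positive integer-valued function.
\begin{itemize}
\item An algorithm has \emph{sensitivity} $s$ if, for every seed and every set $S$ of size $t$, it gives at most $s(t)$ different outputs over all orderings of $S$.
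\item It is \emph{order-blind} if it has sensitivity $1$. We then write $o_t=f_\omega(S_t)$.
\item A deterministic algorithm \emph{has $s$ states} if its output is a function of $(S_t,q_t)$, where $q_t\in\{1,\dots,s(t)\}$ is a function of $(q_{t-1},S_{t-1},w_t)$ and $q_0$ is fixed.
\end{itemize}
\end{dfn}

An algorithm with $s$ states has sensitivity $s$. Sensitivity is the weaker restriction, since the whole history may be used to choose among the $s(t)$ outputs. An algorithm that samples independently at each step from a distribution determined by $S_t$ is order-blind, because the seed can hold one sample for each finite set. An order-blind algorithm has no record of its own earlier outputs.

\subsection{Overview of Results: Order-Blind Algorithms}

Our main theorem answers Question ($\ast$).

\begin{thm}\label{thm:main}
Let $0\le\eta\le1$.
\begin{enumerate}
\item[(a)] Let $\ma$ be a randomized order-blind algorithm with hallucination rate at most $\eta$ on $\reg$. Then every $K\in\reg$ has an enumeration on which $\E[\dlow(O,K)]\le2\eta$.
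\item[(b)] Every collection $\{L_1,L_2,\dots\}$ has a deterministic order-blind algorithm with hallucination rate at most $\eta$ such that $\dlow(O,L_z)\ge2^{-z-2}\eta$ for every $z$ and every enumeration of $L_z$.
\end{enumerate}
\end{thm}

We may list any chosen target first. So for each fixed $K\in\reg$, the best guarantee on $K$ lies between $\eta/8$ and $2\eta$. By contrast, an algorithm that sees the order reaches $1/2$ with finitely many errors.

For valid algorithms the collapse extends to upper density. We can also determine the best lower density, up to a factor of four, for every target in every collection closed under additions. Define
\[
\alpha(K)=\inf\{\dlow(L,K): L\in\coll,\ L\subseteq K\}.
\]

\begin{thm}\label{thm:valid}
Let $\coll$ be closed under additions.
\begin{enumerate}
\item[(a)] For every valid randomized order-blind algorithm, every $K\in\coll$ and every $\epsilon>0$, some enumeration of $K$ gives $\dlow(O,K)\le\alpha(K)+\epsilon$ almost surely. If $\coll=\reg$, some enumeration of $K$ gives $\dup(O,K)=0$ almost surely.
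\item[(b)] There is a valid randomized order-blind algorithm such that, for every $K\in\coll$ and every enumeration of $K$, almost surely $\dlow(O,K)\ge\alpha(K)/4$.
\end{enumerate}
\end{thm}

\subsection{Overview of Results: Limited Information about the Order}

The next theorem answers Question ($\ast\ast$). Its negative part uses the weaker of our two restrictions, and its positive part obeys the stronger one.

\begin{thm}\label{thm:threshold}
Let $s$ be a nondecreasing positive integer-valued function.
\begin{enumerate}
\item[(a)] Suppose that $s$ is bounded. For every randomized algorithm with sensitivity $s$ and hallucination rate $0$ on $\reg$, some enumeration of $K=\{0,1\}^*$ gives $\dlow(O,K)=0$ almost surely.
\item[(b)] Suppose that $s$ is unbounded. Then every collection has a valid deterministic algorithm with $s$ states such that $\dlow(O,K)\ge1/2$ for every target $K$ and every enumeration.
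\end{enumerate}
\end{thm}

For index-based generation we can say exactly what each additional state is worth. For an integer $s\ge1$, let
\[
\tau_s(\coll)=\inf\Bigl\{\max_{0\le j<s}\dup(C_{j+1},C_j)\ :\ C_0\supseteq C_1\supseteq\dots\supseteq C_s\text{ in }\coll\Bigr\}.
\]

\begin{thm}\label{thm:states}
Let $\coll$ be closed under additions, and let $s\ge1$ be a constant.
\begin{enumerate}
\item[(a)] For every valid deterministic algorithm with $s$ states and every $\epsilon>0$, there are $K\in\coll$ and an enumeration of $K$ on which $\limsup_t d_t\le\tau_s(\coll)+\epsilon$ if the algorithm is index-based, and $\dup(O,K)\le\tau_s(\coll)+\epsilon$ if it is element-based. For $\coll=\reg$, both bounds can be replaced by $0$.
\item[(b)] There is a valid deterministic index-based algorithm with $s$ states such that $\limsup_t d_t\ge\tau_s(\coll)$ for every target and every enumeration.
\end{enumerate}
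\end{thm}

This connects two results of \cite{KW25a}. There, an unrestricted algorithm achieves $\limsup_t d_t=1$, while the best value of $\liminf_t d_t$ is a parameter of the target called its \emph{truth index}, defined through infinite perfect towers. In a collection closed under additions, adding the strings of an infinite difference $K\setminus L$ to $L\subseteq K$ one at a time gives such a tower. Hence $\tau_1(\coll)$ is the infimum of the truth indices. Without order information, the worst-case guarantee for the $\limsup$ is therefore no better than the one for the $\liminf$.

\subsection{Overview of Results: Random Examples}

Now let $w_1,w_2,\dots$ be drawn i.i.d., independently of the seed, from a distribution whose support is exactly $K$. Repetitions occur, and $S_t$ is the set of distinct strings seen. An algorithm is \emph{statistically valid} if, for every $K\in\coll$ and every such distribution, almost surely $o_t\in K\setminus S_t$ for all large $t$.

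\begin{thm}\label{thm:iid}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\coll$ be closed under additions, and let $C\subseteq K$ be languages in $\coll$. For every statistically valid algorithm of the form $o_t=f_\omega(t,S_t)$, there is a distribution with support $K$ under which $O\setminus C$ is almost surely finite.
\item[(b)] Every collection has a statistically valid algorithm such that, for every target $K$ and every distribution with support $K$, almost surely $\dlow(O,K)=1$. It samples $o_t$ afresh from a distribution that depends only on $S_t$ and on the set of strings seen exactly once.
\end{enumerate}
\end{thm}

For $\reg$, taking $K=\{0,1\}^*$ and $C=0^*$ in part (a) gives upper density zero.

\paragraph{Proof ideas.}
A locking argument shows that a valid order-blind algorithm must stay inside a language $L$ once the sample lies in $L$ and contains a certain finite set. The adversary can supply the finite set for the next language before it reveals the one string that rules out the current language. The algorithm is then never free to explore, and this gives Theorem \ref{thm:valid}(a).

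That argument breaks down when infinitely many errors are allowed. For Theorem \ref{thm:main}, we split the target into many classes, which the adversary sweeps one at a time in random order. An output from a class that has not been opened is a hallucination with respect to another possible target, so such outputs are limited by $\eta$. The algorithm could still generate from the class that is being swept. To prevent this, the adversary leaves several \emph{decoy} classes partly listed, and the sample set does not reveal which of the partly listed classes is growing. Theorem \ref{thm:threshold}(a) uses decoys at different scales, together with nested locks that bind even an algorithm that sees the order.

\section{Three Basic Tools}

Finite sequences have distinct entries, and $\cont(\sigma)$ is the set of entries of $\sigma$. An \emph{$L$-extension} of $\sigma$ is a sequence obtained by appending zero or more new strings of $L$ to $\sigma$.

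The first tool is the KM algorithm, with an adjustable scope. Let $g$ be a function tending to infinity. Call $L_i$ \emph{critical} for a finite set $S$ if $S\subseteq L_i$, and $L_i\subseteq L_j$ for every $j<i$ with $S\subseteq L_j$. Let $h_g(S)$ be the critical language with the largest index $i\le g(|S|)$, or $L_1$ if there is none.

\begin{lem}[\cite{KM24}]\label{lem:km}
If $S_1\subseteq S_2\subseteq\cdots$ are finite sets with union $K\in\coll$, then $h_g(S_t)\subseteq K$ for all large $t$.
\end{lem}
\begin{proof}
Let $K=L_z$. For large $t$, every $L_j$ with $j<z$ that contains $S_t$ also contains $K$, so $L_z$ is critical. Once $g(|S_t|)\ge z$, the chosen language has index at least $z$, and hence it lies in $L_z$.
\end{proof}

We write $h$ for $h_g$ with $g(n)=n$, and $\km(S)$ for the first string of $h(S)\setminus S$.

The second tool is a randomized form of the locking lemma of \cite{BB75}.

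\begin{lem}[Locking]\label{lem:lock}
Let $\sigma$ be a finite sequence of strings from $L\in\coll$.
\begin{enumerate}
\item[(a)] If the algorithm has hallucination rate at most $\eta$, and $\eta'>\eta$, then $\sigma$ has a nonempty $L$-extension $\sigma^*$ such that, on every $L$-extension $\rho$ of $\sigma^*$,
\[
\sum_{t\le|\rho|}\Pr[o_t\notin L]\le\eta'|\rho|.
\]
\item[(b)] If the algorithm is valid, and $\delta>0$, then $\sigma$ has a nonempty $L$-extension $\sigma^*$ such that, on every $L$-extension $\rho$ of $\sigma^*$,
\[
\Pr\bigl[o_t\notin L\text{ for some }t\text{ with }|\sigma^*|\le t\le|\rho|\bigr]\le\delta.
\]
The same holds for index-based algorithms, with $L_{i_t}\not\subseteq L$ in place of $o_t\notin L$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose not, and start from a nonempty $L$-extension $\sigma_0$ of $\sigma$. Given $\sigma_k$, let $\rho_k$ be an $L$-extension that violates the conclusion for $\sigma^*=\sigma_k$. Let $\sigma_{k+1}$ be $\rho_k$ followed by the first unlisted string of $L$. The limit is an enumeration of $L$. In case (a), its hallucination rate is at least $\eta'$. In case (b), for each $k$ an error occurs at some time $t\ge|\sigma_k|$ with probability more than $\delta$, so infinitely many errors occur with probability at least $\delta$. Both contradict the hypothesis.
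\end{proof}

For an order-blind algorithm, only the set $T=\cont(\sigma^*)$ matters. Given any chain of finite sets $T\subseteq X_1\subsetneq\dots\subsetneq X_n\subseteq L$, we can extend $\sigma^*$ so that the sample passes through each $X_i$. The two parts of the lemma then give, respectively,
\begin{align}
\sum_{i\le n}\Pr[f_\omega(X_i)\notin L]&\le\eta'|X_n|,\label{eq:ratelock}\\
\Pr[f_\omega(X_i)\notin L\text{ for some }i\le n]&\le\delta.\label{eq:validlock}
\end{align}

The third tool reduces a bound on lower density to one finite round. Let $O(\rho)$ be the set of outputs $o_t\in K\setminus S_t$ produced while the algorithm reads the finite sequence $\rho$.

\begin{lem}[Rounds]\label{lem:rounds}
Suppose that for every $\epsilon>0$, every finite sequence from $K$ has a $K$-extension $\rho$ such that, for some $N>1/\epsilon$,
\[
K[N]\subseteq\cont(\rho)\qquad\text{and}\qquad\E|O(\rho)\cap K[N]|\le(c+\epsilon)N.
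\]
Then some enumeration of $K$ gives $\E[\dlow(O,K)]\le c$.
\end{lem}
\begin{proof}
Apply the hypothesis repeatedly with $\epsilon=1/k$, obtaining nested sequences $\rho_k$ and numbers $N_k\to\infty$. The limit enumerates $K$. Every string of $K[N_k]$ has been seen by the end of $\rho_k$, so $O\cap K[N_k]=O(\rho_k)\cap K[N_k]$. The conclusion follows from Fatou's lemma.
\end{proof}

We also use the following theorem on regular languages.

\begin{fact}[Lecomte and Rigo \cite{LR01}]\label{fact:lr}
Let $K=\{v_1<v_2<\cdots\}\in\reg$. For all integers $p\ge1$ and $a$, the language $\{v_i:i\equiv a\pmod p\}$ is regular.
\end{fact}

\section{Breadth vs Validity for Order-Blind Algorithms}

We begin with Theorem \ref{thm:valid}, which shows the obstruction in its simplest form.

\begin{prop}\label{prop:confine}
Let $\coll$ be closed under additions, and let $K\supseteq C_1\supseteq C_2\supseteq\cdots$ be languages in $\coll$. For every valid randomized order-blind algorithm, there is an enumeration of $K$ on which, almost surely, $O\setminus C_i$ is finite for every $i$.
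\end{prop}
\begin{proof}
The enumeration is built in stages. At the start of stage $k$, let $S$ be the current sample and let $y_k$ be the first string of $K\setminus S$. Put $M_k=C_k\cup S\cup\{y_k\}\in\coll$, and let $T_k\subseteq M_k$ satisfy \eqref{eq:validlock} for $L=M_k$ and $\delta=2^{-k}$. The adversary first lists $T_k\setminus(S\cup\{y_k\})$, which is a subset of $C_k$. It then lists $y_k$, say at time $t_k$. The choice of the $y_k$ ensures that all of $K$ is enumerated.

The strings listed strictly between times $t_k$ and $t_{k+1}$ belong to $C_{k+1}\subseteq C_k$. So for $t_k\le t<t_{k+1}$ we have
\[
T_k\subseteq S_t\subseteq M_k\subseteq C_k\cup S_t .
\]
By \eqref{eq:validlock}, with probability at least $1-2^{-k}$ all outputs in this period lie in $M_k$, and then the unseen ones lie in $C_k$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
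(a) Take every $C_i$ equal to a language $L\subseteq K$ with $\dlow(L,K)\le\alpha(K)+\epsilon$. For the statement about $\reg$, let $C_i$ consist of the strings whose rank in $K$ is divisible by $2^i$. This language is regular by Fact \ref{fact:lr}, so almost surely $\dup(O,K)\le2^{-i}$ for every $i$.

(b) Consider the pairs $(i,z)$ with $L_i\subseteq L_z$ and $\delta_{iz}:=\dlow(L_i,L_z)>0$. Let $r_{iz}(n)$ be the rank in $L_z$ of the $n$-th string of $L_i$, so that $\limsup_n r_{iz}(n)/n\le1/\delta_{iz}$. Choose $g\to\infty$ so slowly that, for all large $t$,
\[
r_{iz}(2t)\le\Bigl(1+\frac1{g(t)}\Bigr)\frac{2t}{\delta_{iz}}\qquad\text{for all such pairs with }i,z\le g(t).
\]
The algorithm outputs a uniformly random string among the first $t$ strings of $h_g(S_t)\setminus S_t$, independently at each step. It is valid by Lemma \ref{lem:km}.

Suppose that $\alpha=\alpha(K)>0$. The output at time $t$ is among the first $2t$ strings of $h_g(S_t)$. So for large $t$ it is an unseen string of $K$ with rank at most $(2+o(1))t/\alpha$. Let $Y_t$ be the number of distinct strings among $o_1,\dots,o_t$. Given the past, $o_t$ is new with probability at least $1-Y_{t-1}/t$. Hence
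\[
tY_t\ge(t-1)Y_{t-1}+t+t\xi_t ,
\]
where the $\xi_t$ are martingale differences with $|\xi_t|\le1$. Summing gives $tY_t\ge t^2/2+\sum_{u\le t}u\xi_u$. By Azuma's inequality, the last sum is below $-\epsilon t^2$ with probability at most $e^{-\epsilon^2t/2}$. So almost surely $\liminf_tY_t/t\ge1/2$, which gives $\dlow(O,K)\ge\alpha/4$.
\end{proof}

\section{Breadth vs Hallucination for Order-Blind Algorithms}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Fix $K\in\reg$, a finite sequence $\sigma$ from $K$, a number $\eta'>\eta$ and an integer $m\ge2$. For arbitrarily large $N$, we will find a $K$-extension $\rho$ of $\sigma$ that lists $K[N]$ and satisfies
\begin{equation}\label{eq:goal}
\E|O(\rho)\cap K[N]|\le(2\eta'+4/m)N .
\end{equation}
The theorem then follows from Lemma \ref{lem:rounds}.

\paragraph{Classes and their locks.}
By extending $\sigma$, we may assume that $\cont(\sigma)=F=K[n_0]$ for some $n_0$. Split $K\setminus F$ into classes $P_0,P_1,\dots,P_{m^2}$ according to rank modulo $m^2+1$. For $J\subseteq\{1,\dots,m^2\}$, let
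\[
L_J=F\cup P_0\cup\bigcup_{a\in J}P_a .
\]
By Fact \ref{fact:lr}, $L_J\in\reg$. Let $T_J\subseteq L_J$ satisfy \eqref{eq:ratelock} for $L_J$. There are finitely many sets $J$, so for some $b$ every $T_J$ is contained in $F\cup\bigcup_{a\ge0}P_a[b]$.

Let $D$ be a large integer, and put
\[
M=m^2D,\qquad N=n_0+(m^2+1)D .
\]
Then $K[N]=F\cup\bigcup_{a\ge0}P_a[D]$. Below, $O(1)$ denotes a quantity bounded independently of $D$.

For $u\ge0$ and $x\in\{0,\dots,D\}^{m^2}$, define
\[
S(u,x)=F\cup P_0[u]\cup\bigcup_{a\ge1}P_a[x_a],\qquad J(x)=\{a:x_a>0\},\qquad |x|=\sum_ax_a ,
\]
and let $e(u,x)=\Pr[f_\omega(S(u,x))\notin L_{J(x)}]$. Call $x$ \emph{settled} if each of its nonzero coordinates is at least $b$. If $x$ is settled and $u\ge b$, then $T_{J(x)}\subseteq S(u,x)\subseteq L_{J(x)}$. Applying \eqref{eq:ratelock} to the chain in which only $u$ grows, we obtain
\begin{equation}\label{eq:line}
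\sum_{u=1}^{v}e(u,x)\le b+\eta'(n_0+v+|x|)\qquad\text{for all settled }x\text{ and all }v\ge1.
\end{equation}

\paragraph{The adversary.}
We choose $\rho$ at random, independently of the seed. Independently pick $v$ uniformly from $\{1,\dots,M\}$, a uniform permutation $(a_1,\dots,a_{m^2})$ of $\{1,\dots,m^2\}$, and $y_1,\dots,y_{m-1}$ uniformly from $\{1,\dots,D\}$. After $\sigma$, the adversary proceeds in four phases. Each set is listed in increasing order.
\begin{enumerate}
\item (Delay) List $P_0[v]$.
\item (Decoys) For $i=1,\dots,m-1$, list $P_{a_i}[y_i]$.
\item (Sweeps) For $i=m,\dots,m^2$, list $P_{a_i}[D]$.
\item List whatever remains of $K[N]$.
\end{enumerate}
Let $W=\bigcup_{i\ge m}P_{a_i}[D]$, and call a step a \emph{success} if its output is an unseen string of $W$. Since $|K[N]\setminus W|=n_0+mD$,
\begin{equation}\label{eq:success}
|O(\rho)\cap K[N]|\le n_0+mD+\#\{\text{successes}\}.
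\end{equation}
There are no successes in Phase 4. The sequence $\sigma$ and Phase 2 together have at most $n_0+mD$ steps. A success in Phase 1 is an output outside $L_\emptyset$. By \eqref{eq:line} with $x=0$, the expected number of these is at most
\[
b+\eta'(n_0+\E v)=\tfrac12\eta'M+O(1).
\]

It remains to treat Phase 3. Consider a step in the sweep of $P_{a_i}$, with sample $S(v,x)$. Here $J(x)=\{a_1,\dots,a_i\}$. The earlier sweeps are complete, so an unseen string of $W$ lies either outside $L_{J(x)}$ or in $P_{a_i}$.

\paragraph{Outputs outside $L_{J(x)}$.}
Condition on the permutation and on the $y_i$. This fixes the vectors $x$ visited in Phase 3, and it leaves $v$ uniform. The values $|x|$ of these vectors are distinct elements of $\{1,\dots,M\}$. For each settled one, \eqref{eq:line} gives
\[
\E_v[e(v,x)]\le\frac{b+\eta'(n_0+M+|x|)}{M}.
\]
Summing over the settled steps gives at most
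\[
b+\eta'\Bigl(n_0+M+\frac{M+1}2\Bigr)=\tfrac32\eta'M+O(1).
\]
A step is unsettled only if it is among the first $b$ steps of a sweep, or if some $y_i<b$. So the expected number of unsettled steps is at most $m^2b+M\cdot mb/D=O(1)$.

\paragraph{Outputs in the class being swept.}
Fix $i\ge m$, and let $y$ be uniform in $\{1,\dots,D\}$ and independent of everything else. At the $y$-th step of the sweep of $P_{a_i}$, the sample is
\[
F\cup P_0[v]\cup\bigcup_{m\le r<i}P_{a_r}[D]\ \cup\ \bigcup_{r<m}P_{a_r}[y_r]\ \cup\ P_{a_i}[y].
\]
Condition on $\omega$, on $v$ and on $a_m,\dots,a_{i-1}$. The $m$ pairs
\[
(a_1,y_1),\ \dots,\ (a_{m-1},y_{m-1}),\ (a_i,y)
\]
are then exchangeable. The sample is a symmetric function of these pairs, and therefore so is the output. It follows that the output is equally likely to lie in each of the $m$ disjoint classes $P_{a_1},\dots,P_{a_{m-1}},P_{a_i}$. In particular, it lies in $P_{a_i}$ with probability at most $1/m$. Each sweep thus has at most $D/m$ such outputs in expectation, and all sweeps together have at most $M/m$.

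\paragraph{Conclusion.}
We have $mD=M/m$, so substituting these bounds into \eqref{eq:success} gives
\[
\E|O(\rho)\cap K[N]|\le2\eta'M+3M/m+O(1).
\]
This expectation is over the seed and the adversary's choices, so some fixed $\rho$ satisfies the same bound. Since $M\le N$, we obtain \eqref{eq:goal} for all large $D$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

The following observation lets an algorithm avoid repeating itself without remembering its outputs.

\begin{lem}\label{lem:pointer}
Let $X_1\subset X_2\subset\cdots$ be subsets of $Z\subseteq U$ with $|X_n|=n$. For $2n\le|Z|$, let $y_n$ be the $n$-th element of $Z\setminus X_n$. Then the $y_n$ are distinct, and $y_n\in Z[2n]$.
\end{lem}
\begin{proof}
At least $n$ elements of $Z[2n]$ lie outside $X_n$, so $y_n\in Z[2n]$. Since $Z\setminus X_{n+1}\subseteq Z\setminus X_n$, the string $y_{n+1}$ is at least the $(n+1)$-st element of $Z\setminus X_n$, which exceeds $y_n$.
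\end{proof}

For $\eta=0$, use $\km(S_t)$. Otherwise let $r=\lceil1/\eta\rceil\le2/\eta$. If $t=|S_t|$ is an odd multiple of $r2^{z-1}$ for some $z\ge1$, output the $t$-th string of $L_z\setminus S_t$. At all other times output $\km(S_t)$. Apart from finitely many steps, errors occur only at multiples of $r$, so the hallucination rate is at most $\eta$.

Let the target be $L_z$. The times assigned to $z$ have density $1/(r2^z)$. By Lemma \ref{lem:pointer}, the outputs at these times are distinct, and the one at time $t$ lies in $L_z[2t]$. Hence $\dlow(O,L_z)\ge1/(r2^{z+1})\ge2^{-z-2}\eta$. \qed

\section{The Threshold for Order Information}

\subsection{Bounded sensitivity: proof of Theorem \ref{thm:threshold}(a)}

An algorithm with sensitivity greater than one is locked by a sequence and not by a set, so the adversary can no longer move freely among the languages $L_J$. We use a nested family, all of whose locks can be in force at once.

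Regard $s$ as a constant. Fix $m\ge2$ and a finite sequence $\sigma$, and let $\eta'=2^{-m^2}/m$. By Lemma \ref{lem:rounds} with $c=0$, it suffices to find, for arbitrarily large $N$, an extension $\rho$ that lists $K[N]$ and has $\E|O(\rho)\cap K[N]|\le(s+3)N/m$.

\paragraph{Nested locks.}
For $1\le j\le m$, let $M_j$ be the set of strings $w$ such that $-|w|$ is congruent modulo $m^2$ to one of $0,1,\dots,jm-1$. These languages are regular, and $M_1\subset\dots\subset M_m=K$.

Put $\sigma_m=\sigma$. For $j=m-1,\dots,1$ in turn, let $M_j'=M_j\cup\cont(\sigma_{j+1})$, and let $\sigma_j$ be the extension of $\sigma_{j+1}$ given by Lemma \ref{lem:lock}(a) for $M_j'$ and $\eta'$. The strings appended between $\sigma_j$ and $\sigma_1$ all lie in $M_j$. So for $1\le j<m$, every $M_j$-extension $\gamma$ of $\sigma_1$ satisfies
\begin{equation}\label{eq:nested}
\sum_{t\le|\gamma|}\Pr[o_t\notin M_j']\le\eta'|\gamma| .
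\end{equation}
Write $n_0=|\sigma_1|$.

\paragraph{Bands.}
Let $\ell$ be a large multiple of $m^2$, such that every string of $\sigma_1$ has length at most $\ell-m^2$. For $1\le j\le m$, define the band
\[
R_j=\{w:\ell-jm<|w|\le\ell-(j-1)m\}.
\]
Then $R_j\subseteq M_j$, and $R_j$ is disjoint from $M_{j-1}'$ when $j\ge2$. For $1\le j\le m+1$, let $N_j=2^{\ell-(j-1)m+1}-1$ be the number of strings of length at most $\ell-(j-1)m$. For $j\le m$ we have
\[
K[N_j]=K[N_{j+1}]\cup R_j,\qquad N_{j+1}\le2^{-m}N_j,\qquad N_1\le2^{m^2}N_j .
\]

Choose $x_i$ uniformly from $\{1,\dots,|R_i|\}$, independently for each $i$, and let
\[
S(x)=\cont(\sigma_1)\cup\bigcup_{i\le m}R_i[x_i].
\]
Let $p_j$ be the probability, over $x$ and the seed, that some ordering of $S(x)$ produces an output in $R_j$. The bands are disjoint, and each seed allows at most $s$ outputs on $S(x)$. Hence $\sum_jp_j\le s$, and we can fix $j$ with $p_j\le s/m$.

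\paragraph{The adversary.}
After $\sigma_1$, the adversary lists
\begin{enumerate}
\item the sets $R_i[x_i]$ for $i<j$;
\item the sets $R_i[x_i]$ for $i>j$;
\item all of $R_j$, in increasing order;
\item whatever remains of $K[N_j]$.
\end{enumerate}
We count outputs in $R_j$ up to the end of Phase 3, after which all of $R_j$ has been seen.

If $j=1$, there are $n_0$ steps up to the end of Phase 1. If $j\ge2$, the sequence up to that point is an $M_{j-1}$-extension of $\sigma_1$ of length at most $n_0+N_1$. By \eqref{eq:nested}, it yields at most $\eta'(n_0+N_1)\le n_0+N_j/m$ outputs in $R_j$ in expectation. Phase 2 has at most $N_{j+1}$ steps. At a uniformly random step of Phase 3, the sample has exactly the distribution of $S(x)$, so this phase yields at most $p_j|R_j|\le sN_j/m$ outputs in $R_j$ in expectation.

Adding the $N_{j+1}$ strings of $K[N_j]\setminus R_j$, we get
\[
\E|O(\rho)\cap K[N_j]|\le n_0+\Bigl(\frac{s+1}m+2^{1-m}\Bigr)N_j\le\frac{s+3}{m}N_j
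\]
for large $\ell$. Some fixed $x$ satisfies the same bound. \qed

\subsection{Unboundedly many states: proof of Theorem \ref{thm:threshold}(b)}\label{sec:cells}

\paragraph{Cells.}
Identify $U$ with the positive integers. Let $t_k$ be the least $t\ge1$ with $s(t)\ge2^{k+1}$. Choose $n_1<n_2<\cdots$ so that each of $L_1,\dots,L_k$ has at least $k2^{k+1}(t_k+1)$ strings below $n_k$. (A finite collection is listed with repetitions.) Strings in $[n_k,n_{k+1})$ have \emph{level} $k$. Two strings of level $k$ are in the same \emph{cell} if they belong to exactly the same languages among $L_1,\dots,L_k$.

Cells are finite, and fewer than $2^{k+1}$ of them have level at most $k$. For a target $K=L_z$, the construction has two further properties.
\begin{enumerate}
\item[(C1)] Every cell of level at least $z$ is contained in $K$ or disjoint from $K$.
\item[(C2)] If the last string of $K[N]$ has level $k\ge z$, then $2^{k+1}(t_k+1)\le N/k$. Apart from the strings below $n_z$, the set $K[N]$ is then a disjoint union of initial segments of fewer than $2^{k+1}$ cells, each contained in $K$ and of level at most $k$.
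\end{enumerate}

\paragraph{Algorithm.}
If $w_t$ has a level $k$ with $t\ge t_k$, the state $q_t$ is the cell of $w_t$. Otherwise the state is \emph{idle}. If $k$ is the largest level with $t_k\le t$, this uses at most $2^{k+1}\le s(t)$ states, and if there is no such level it uses one.

When the state is a cell $Z$, let $n=|S_t\cap Z|$, and output the $n$-th string of $Z\setminus S_t$ if it exists. In all other cases, output $\km(S_t)$.

\paragraph{Validity.}
For large $t$, the string $w_t$ has level at least $z$, so its cell lies in $K$ by (C1). Together with Lemma \ref{lem:km}, this gives validity.

\paragraph{Density.}
Let $Z\subseteq K$ be a cell of level at most $k$, and let $p\le|Z|$. Every string of $Z$ is eventually listed. By Lemma \ref{lem:pointer}, the first $\lfloor p/2\rfloor$ arrivals in $Z$ designate distinct unseen strings of $Z[p]$. Each designated string is output unless its arrival comes before time $t_k$. Hence $|O\cap Z[p]|\ge p/2-(t_k+1)$. Summing over the cells in (C2) gives
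\[
|O\cap K[N]|\ge\frac{N-n_z}2-2^{k+1}(t_k+1)\ge\frac{N-n_z}2-\frac Nk .
\]
Since $k\to\infty$ with $N$, we conclude that $\dlow(O,K)\ge1/2$. \qed

\section{Determining Index-Based Breadth with $s$ States}

\subsection{Proof of Theorem \ref{thm:states}(a)}

To treat both kinds of algorithm together, write $G_t=L_{i_t}$ in the index-based case and $G_t=\{o_t\}$ in the element-based case.

\begin{prop}\label{prop:trap}
Let $\coll$ be closed under additions, and let $C_0\supseteq\dots\supseteq C_s$ be languages in $\coll$. For every valid deterministic algorithm with $s$ states, there are $j<s$, a finite set $F$ and an enumeration of $C_j\cup F$ on which $G_t\subseteq C_{j+1}\cup S_t$ for all large $t$.
\end{prop}
\begin{proof}
Suppose not. We will find $s+1$ orderings of one set that lead to different states.

Call a nonempty sequence $\sigma$ \emph{$j$-locked} if, at the end of every $C_j$-extension $\rho$ of $\sigma$, the output is contained in $C_j\cup\cont(\rho)$. This property passes to $C_j$-extensions. It depends only on $\cont(\sigma)$ and the state reached after $\sigma$. Every sequence $\sigma$ has a $j$-locked $C_j$-extension, by Lemma \ref{lem:lock}(b) applied to $C_j\cup\cont(\sigma)$ with $\delta=1/2$.

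A \emph{$j$-trap} is a pair $(\sigma,x)$, with $x\in C_j\setminus(C_{j+1}\cup\cont(\sigma))$, such that $\sigma'x$ is not $(j+1)$-locked for any $C_{j+1}$-extension $\sigma'$ of $\sigma$.

We claim that for each $j<s$ and each sequence $\rho$, there is a $j$-trap $(\sigma,x)$ in which $\sigma$ is a $C_j$-extension of $\rho$. Suppose that there is none, and start from a $(j+1)$-locked $C_{j+1}$-extension of $\rho$. Given the current sequence $\sigma$, let $x$ be the first unlisted string of $C_j$. If $x\in C_{j+1}$, append it. Otherwise, since $(\sigma,x)$ is not a trap, we can append strings of $C_{j+1}$ and then $x$ so that the result is $(j+1)$-locked. Repeating this gives an enumeration of $C_j\cup\cont(\rho)$ all of whose long prefixes are $(j+1)$-locked. On it, $G_t\subseteq C_{j+1}\cup S_t$ for all large $t$, contrary to our assumption. This proves the claim.

Now let $\rho_0$ be any nonempty sequence. For $j=0,\dots,s-1$, choose a $j$-trap $(\sigma_j,x_j)$ with $\sigma_j$ a $C_j$-extension of $\rho_j$, and let $\rho_{j+1}$ be a $(j+1)$-locked $C_{j+1}$-extension of $\sigma_jx_j$. Put $\pi_s=\rho_s$. For $j<s$, let $\pi_j$ be obtained from $\pi_s$ by moving $x_j$ to the end.

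All strings that follow $x_j$ in $\pi_s$ belong to $C_{j+1}$. By the trap property, $\pi_j$ is therefore not $(j+1)$-locked. On the other hand, if $j<i\le s$, then $\pi_i$ is a $C_{j+1}$-extension of $\rho_{j+1}$, so it is $(j+1)$-locked. The sequences $\pi_0,\dots,\pi_s$ list the same set, so they must reach $s+1$ different states. This is a contradiction.
\end{proof}

Finite changes do not affect densities. So on the enumeration given by Proposition \ref{prop:trap}, the quantity $\limsup_td_t$, or $\dup(O,K)$ in the element-based case, is at most $\dup(C_{j+1},C_j)$. Choosing a chain within $\epsilon$ of the infimum proves the general bound.

For $\reg$, let $C_j$ be the set of strings with at most $s-j$ ones. It has $\Theta(n^{s-j+1})$ strings of length at most $n$, so $\dup(C_{j+1},C_j)=0$ for every $j<s$. \qed

\subsection{Proof of Theorem \ref{thm:states}(b)}

\paragraph{Heights.}
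For $L,L'\in\coll$, write $L\prec L'$ if $L\setminus L'$ is finite and $\dup(L,L')<\tau_s(\coll)$. There is no chain $C_s\prec\dots\prec C_0$. Indeed, replacing each $C_j$ by $\bigcup_{i\ge j}C_i$ would add only finitely many strings to it, and would produce a nested chain in $\coll$ that contradicts the definition of $\tau_s(\coll)$.

Let $\hgt(L)\in\{0,\dots,s-1\}$ be the largest $r$ for which there is a chain $C_r\prec\dots\prec C_0=L$. Some language has height $0$. We also have
\begin{equation}\label{eq:mono}
L\setminus L'\text{ finite}\quad\Longrightarrow\quad\hgt(L)\le\hgt(L').
\end{equation}
To see this, let $C\prec L$. Then $C\setminus L'$ is finite. Moreover $\dup(C,L')\le\dup(C,L)$, because $L$ has at most $N+O(1)$ strings up to the $N$-th string of $L'$. So $C\prec L'$.

\paragraph{Algorithm.}
For $1\le j<s$, define
\[
c_j(S)=\min\{\,i+|S\setminus L_i|\ :\ \hgt(L_i)<j\,\}.
\]
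This is the cost of describing $S$ by a language of height less than $j$ together with a list of exceptions. It is nondecreasing in $S$. The state $q_t$ is the largest $j$ with $c_j(S_t)>c_j(S_{t-1})$, or $0$ if there is none. In state $j$, the algorithm outputs $h^{(j)}(S_t)$, where $h^{(j)}$ is the function of Lemma \ref{lem:km} for the subcollection of languages of height at least $j$. If that subcollection is empty, the output is arbitrary. The algorithm has $s$ states.

\paragraph{Analysis.}
Let $K=L_z$ have height $k$. For $j>k$ we have $c_j(S_t)\le z$ for all $t$, so $c_j$ increases only finitely often. Hence $q_t\le k$ for all large $t$. Since $K$ belongs to the subcollections for $j=0,\dots,k$, the algorithm is valid.

We next show that $q_t=k$ infinitely often. This is clear if $k=0$. If $k\ge1$, then by \eqref{eq:mono} every language of height less than $k$ omits infinitely many strings of $K$. Only finitely many indices $i$ lie below any given bound, so $c_k(S_t)\to\infty$. Thus $c_k$ increases infinitely often.

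At every large time with $q_t=k$, the output is a language $L\subseteq K$ of height at least $k$. Then $L\prec K$ is impossible, and so $d_t\ge\tau_s(\coll)$. \qed

\section{Random Examples}

\subsection{Deduplicated data: proof of Theorem \ref{thm:iid}(a)}

The idea is that deduplication hides the difference between a rare string that has just appeared and a common string that appeared long ago.

We may assume that $K\setminus C=\{y_1,y_2,\dots\}$ is infinite. Fix a distribution $Q$ with support $C$, and fix a string $c\in C$. Let $V_t\sim Q$ and let $Z_t$ be uniform on $[0,1]$, all independent. Let $I_k=[2^{-k-1},2^{-k})$ for $k\ge1$. We will choose subintervals $I_k'\subseteq I_k$ of positive length. They define the following coupled streams.
\begin{itemize}
\item The \emph{true stream} shows $y_i$ at time $t$ if $V_t=c$ and $Z_t\in I_i'$. If this holds for no $i$, it shows $V_t$. It is i.i.d.\ with support $K$.
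\item The \emph{$k$-th reference stream} follows the same rule using only the intervals $I_1',\dots,I_{k-1}'$ and $I_k$. It is i.i.d.\ with support $C\cup\{y_1,\dots,y_k\}\in\coll$. We write $S_t^k$ for its sample.
\end{itemize}

The $k$-th reference stream is determined once $I_1',\dots,I_{k-1}'$ have been chosen. By statistical validity, there is a time $T_k$ such that, with probability at least $1-2^{-k}$,
\begin{equation}\label{eq:ref}
\{c,y_1,\dots,y_k\}\subseteq S_{T_k}^k\qquad\text{and}\qquad f_\omega(t,S_t^k)\in C\ \text{ for all }t\ge T_k .
\end{equation}
Now choose $I_k'$ of length at most $2^{-k}/T_k$. By the Borel--Cantelli lemma, almost surely for all large $k$, the event \eqref{eq:ref} holds and the true stream does not show $y_k$ by time $T_k$.

For large $t$, let $k$ be the largest index with $y_k\in S_t$. Almost surely $k\to\infty$ with $t$, so we may assume that \eqref{eq:ref} holds and that $t>T_k$. Up to time $t$, no $y_i$ with $i>k$ has appeared. So the true stream and the $k$-th reference stream differ only at steps where the former shows $c$ and the latter shows $y_k$.

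Both samples contain $y_k$. Both also contain $c$, because the reference stream has shown $c$, and the true stream agreed with it at that step. Therefore $S_t=S_t^k$, and $o_t\in C$ by \eqref{eq:ref}. \qed

\subsection{Strings seen once: proof of Theorem \ref{thm:iid}(b)}

\paragraph{Algorithm.}
Take the cells of Section \ref{sec:cells}, say for $s(t)=t$. For each $m\ge2$, cut every cell into consecutive \emph{$m$-blocks} of $m$ strings, discarding a remainder of fewer than $m$. A block is \emph{fresh} at time $t$ if exactly one of the draws $w_1,\dots,w_t$ falls in it. Whether a block is fresh is determined by $S_t$ and the set of strings seen once.

At each step, the algorithm picks $m\ge2$ with probability $2^{1-m}$. If there is a fresh $m$-block, it picks one uniformly and outputs a uniformly random unseen string from it. Otherwise it outputs $\km(S_t)$.

\paragraph{Validity.}
Let $K=L_z$. Over all $m$, only finitely many blocks lie in cells of level less than $z$. Almost surely each of these is hit either never or infinitely often, so eventually none of them is fresh. Every other fresh block lies in $K$ by (C1). Since $\bigcup_tS_t=K$ almost surely, Lemma \ref{lem:km} covers the remaining outputs.

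\paragraph{Most blocks stay fresh for a long time.}
Fix $m\ge2$ and $0<\delta<1/2$. List the $m$-blocks that lie in $K$ and have level at least $z$ as $B_1,B_2,\dots$, in order of their last strings. By (C2), those contained in $K[N]$ form an initial part of this list and cover all but $o(N)$ strings of $K[N]$.

Let $\lambda_i<\lambda_i'$ be the first two times at which a draw falls in $B_i$. The $\lambda_i$ are distinct, so $\lambda_i\to\infty$. Call $B_i$ \emph{slow} if $\lambda_i'\ge(1+\delta)\lambda_i$.

Place the $t$-th draw at the $t$-th point $\Gamma(t)$ of an independent Poisson process of rate one. The draws in different blocks then form independent Poisson processes. So the events $\Gamma(\lambda_i')<(1+2\delta)\Gamma(\lambda_i)$ are independent, and each has probability $2\delta/(1+2\delta)$, whatever the mass of $B_i$. Also $\Gamma(t)/t\to1$ almost surely. By the strong law of large numbers, the indices of the slow blocks almost surely have lower density at least $1-2\delta$.

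\paragraph{Slow blocks are almost entirely generated.}
Almost surely $|S_t|/t\to0$. Indeed, for any finite set $F$, the size $|S_t|$ is at most $|F|$ plus the number of draws outside $F$. Condition on a data stream for which this limit and the conclusion of the previous paragraph hold. The outputs at different steps are now independent.

Let $B_i$ be slow, and let $x\in B_i\setminus\{w_{\lambda_i}\}$. For $\lambda_i\le t<\lambda_i'$, let $p_t(x)=\Pr[o_t=x]$, and put $p_t(x)=0$ for other $t$. There are at most $|S_t|$ fresh $m$-blocks, so $p_t(x)\ge2^{1-m}/(m|S_t|)$ in this window. Hence
\[
\sum_tp_t(x)\ge\frac{2^{1-m}}m\,\ln(1+\delta)\,\inf_{t\ge\lambda_i}\frac t{|S_t|},
\]
which tends to infinity with $i$. Let $Y_x$ be the indicator that $x$ is not output in its window. Then $\E Y_x\to0$ as $i\to\infty$. For $x\ne x'$,
\[
\E[Y_xY_{x'}]=\prod_t\bigl(1-p_t(x)-p_t(x')\bigr)\le\E Y_x\,\E Y_{x'} .
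\]
List these strings block by block. The sum of the first $n$ indicators has mean $o(n)$ and variance at most $n$. By Chebyshev's inequality along $n=r^2$, the Borel--Cantelli lemma and monotonicity, the sum is almost surely $o(n)$.

A string that is output in its window is still unseen, so it belongs to $O$. Thus almost surely $\dlow(O,K)\ge(1-2\delta)(1-1/m)$. Taking $\delta=1/m$ and letting $m\to\infty$ completes the proof. \qed

\section{Concluding Remarks and Open Questions}

Whether validity forces mode collapse depends on what the algorithm is given. With the sequence of examples, it does not \cite{KW25a,KW25b}. With only the set of examples it does, already for regular languages, and the density that can be recovered on a fixed target is proportional to the hallucination rate. Any unbounded amount of information about the order removes the obstruction. Our negative results are worst-case statements about enumerations or distributions, and our algorithms are information-theoretic.

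Several questions remain. We do not know the best constants in Theorems \ref{thm:main} and \ref{thm:valid}. The guarantee in Theorem \ref{thm:main}(b) decays with the index of the target, and we do not know whether a single order-blind algorithm can achieve density $c\eta$ on all regular targets for an absolute constant $c>0$. For constant sensitivity $s\ge2$, we have not determined the trade-off between density and a positive hallucination rate. Finally, Theorem \ref{thm:states} is exact only for index-based generation from collections closed under additions. It would be interesting to find the corresponding invariant for element-based density, and for arbitrary countable collections.

\begin{thebibliography}{99}

\bibitem{BB75} L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control} 28, 1975.

\bibitem{CLSWZ26} Z.~Cai, S.~Li, Y.~Shen, K.~Wang and P.~Zhang. Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320, 2026.

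\bibitem{CP25} M.~Charikar and C.~Pabbaraju. Exploring facets of language generation in the limit. \emph{COLT}, 2025.

\bibitem{Fulk90} M.~Fulk. Prudence and other conditions on formal language learning. \emph{Information and Computation} 85, 1990.

\bibitem{GMDT26} A.~Ganju, T.~McVoy, S.~Dughmi and S.-H.~Teng. A theory of time-sensitive language generation: Sparse hallucination beats mode collapse. arXiv:2605.11302, 2026.

\bibitem{Gold67} E.~M.~Gold. Language identification in the limit. \emph{Information and Control} 10, 1967.

\bibitem{Good53} I.~J.~Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40, 1953.

\bibitem{KV24} A.~T.~Kalai and S.~Vempala. Calibrated language models must hallucinate. \emph{STOC}, 2024.

\bibitem{KMV25} A.~Kalavasis, A.~Mehrotra and G.~Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. \emph{STOC}, 2025.

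\bibitem{KMSV26} J.~Kleinberg, A.~Mehrotra, A.~Saberi and G.~Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

\bibitem{KM24} J.~Kleinberg and S.~Mullainathan. Language generation in the limit. \emph{NeurIPS}, 2024.

\bibitem{KW25a} J.~Kleinberg and F.~Wei. Density measures for language generation. \emph{FOCS}, 2025.

\bibitem{KW25b} J.~Kleinberg and F.~Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295, 2025.

\bibitem{KW26a} J.~Kleinberg and F.~Wei. Validity, sparse holes, and breadth in language generation: Banach density, topology, and geometry. arXiv:2604.02385, 2026.

\bibitem{KW26b} J.~Kleinberg and F.~Wei. Characterizing local breadth in language generation. arXiv:2611.14887, 2026.

\bibitem{LR01} P.~Lecomte and M.~Rigo. Numeration systems on a regular language. \emph{Theory of Computing Systems} 34, 2001.

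\bibitem{LHJG26} X.~Li, A.~Han, J.~Jiang and J.~Gao. Characterizing language generation in the limit: Finite witnesses and a separation-width hierarchy. arXiv:2609.10525, 2026.

\bibitem{PWZ26a} D.~Panigrahi, F.~Wei and I.~Zhang. Hallucination rates in language generation. arXiv:2607.23361, 2026.

\bibitem{PWZ26b} D.~Panigrahi, F.~Wei and I.~Zhang. Language generation beyond adversarial examples. arXiv:2612.00881, 2026.

\bibitem{SBC26} I.~Strauss, A.~Butoi and R.~Cotterell. Generating in the limit with infinitely many hallucinations. arXiv:2606.28354, 2026.

\bibitem{WC80} K.~Wexler and P.~Culicover. \emph{Formal Principles of Language Acquisition}. MIT Press, 1980.

\end{thebibliography}

\end{document}
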